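\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\Hit}{\mathit{Hit}}
\newcommand{\MHit}{\mathit{MHit}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\En}{\mathit{En}}
\newcommand{\ValA}{\mathit{Val}_{\mathrm{A}}}
\newcommand{\ValC}{\mathit{Val}_{\mathrm{C}}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\size}{\|\mathcal{I}\|}
\newcommand{\PTIME}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Sketchhit}{\textsc{SketchHit}}

\title{An Approximation Scheme with Optimal Exponent for the\\ Multiagent Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

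\begin{document}
\maketitle

\begin{abstract}
In the multiagent stochastic shortest path (MSSP) problem, $k$ agents move in a Markov decision process, and the expected time of the first arrival at a target is to be minimized. We give an approximation scheme for any number of autonomous agents. It computes a profile within a factor $1+\varepsilon$ of the optimum in time polynomial in the input size times $(D/\varepsilon)^{O(1/\sqrt{\varepsilon})}$, where $D$ bounds the expected travel time of a single agent. The exponent is optimal under Gap-ETH, already for two agents. For coordinated agents, we prove that approximation within a polynomial factor is $\PSPACE$-hard even on acyclic instances, where our scheme runs in polynomial time.
\end{abstract}

\section{Introduction}

The \emph{Multiagent Stochastic Shortest Path (MSSP)} problem was introduced by Jon\'a\v{s}, Ku\v{c}era, K\r{u}r, Ma\v{c}\'ak, and \v{R}eh\'ak \cite{JKKMR}. Several agents carry copies of an urgently needed item through an explicitly given Markov decision process (MDP), and only the first delivery counts. The agents are either \emph{autonomous}, so that each sees only its own history, or \emph{coordinated} by a controller that sees all of them.

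The quality of a route now depends on the whole distribution of its duration. For example, suppose that one route takes $1$ or $4$ steps with probabilities $\frac13$ and $\frac23$, and another takes $2$ or $5$ steps with probabilities $\frac23$ and $\frac13$. Both take $3$ steps on average. Two agents on the same route deliver after $\frac{21}{9}$ steps on average, whichever route they share. Two agents on different routes need only $\frac{19}{9}$ steps. In general, every agent has exponentially many strategies, and the team must combine them so that a late delivery is unlikely at all time scales at once.

Exact optimization is $\NP$-hard for two autonomous agents and $\PSPACE$-hard for coordinated agents \cite{JKKMR}. For autonomous agents, that work gives a gradient-descent method with no guarantee of quality, and it leaves open how to compute a nearly optimal profile. It also asks whether efficient synthesis is possible for coordinated agents. We therefore study the question \emph{``When can a provably near-optimal solution be computed efficiently for a team of arbitrary size?''}

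\paragraph{Our Contribution.}
The answer depends on the \emph{diameter} $D$ of the instance. This is the expected time that one agent, acting alone and optimally, needs to reach its target from the worst state it can get into.

For the \emph{Autonomous MSSP} problem, we design a deterministic algorithm \Sketchhit\ that computes a profile within a factor $1+\varepsilon$ of the optimum over \emph{all} profiles, including randomized ones with infinite memory. On an instance of size $\size$, its running time is
\[
   \size^{O(1)}\cdot (D/\varepsilon)^{O(1/\sqrt{\varepsilon})}.
\]
The number of agents does not occur in any exponent. Hence, we obtain a \emph{polynomial-time approximation scheme (PTAS) for any number of agents} whenever the diameter is polynomially bounded. We also prove that the order $1/\sqrt{\varepsilon}$ of the exponent is \emph{optimal} under Gap-ETH, and that the problem is inapproximable when the diameter is unrestricted. The algorithm rests on two ideas.
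\smallskip

\noindent\textbf{(1)}
The \emph{hazard} of an agent at time $t$ is the negative logarithm of the probability that it has not yet arrived. Hazards of autonomous agents add up. We guess the total hazard of a good profile with precision only $\sqrt{\varepsilon}$ and expand the objective around the guess. The linear term splits over the agents and is handled by linear programming. The remainder is of second order.
\smallskip

\noindent\textbf{(2)}
To control the remainder, we choose the strategies one by one and keep track of the total hazard. Storing it with precision about $1/k$, so that $k$ rounding errors are harmless, would require a table of quasi-polynomial size. We store it in a \emph{randomized quantile sketch} instead. The choice of strategies then becomes a small MDP whose states are the states of the sketch and whose random transitions are its coin flips. We solve this MDP and prove that no strategy in it can gain much from the errors of the sketch.
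\smallskip

The same algorithm yields a PTAS for an older problem: selecting a given number of independent random variables, with polynomially bounded positive integer values, so as to minimize their expected minimum.

For the \emph{Coordinated MSSP} problem, we prove that approximating the optimum within a \emph{polynomial factor} is $\PSPACE$-hard, even when the MDP is acyclic and the diameter is thus at most the number of states. So the question of \cite{JKKMR} has a negative answer for algorithms with worst-case guarantees, unless $\PTIME=\PSPACE$.

\paragraph{Related Work.}
The single-agent problem is solvable in polynomial time \cite{BT,Puterman}. For MSSP, besides the results mentioned above, \cite{JKKMR} shows that finite memory suffices for near-optimality, and that the coordinated problem is solvable in polynomial time for fixed~$k$. We know of no earlier efficient approximation algorithm for autonomous agents, even for $k=2$.

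The closest algorithmic work concerns the selection of explicitly listed random variables. Eppstein and Lueker \cite{EL} minimize the expected minimum by dynamic programming over rounded hazard vectors. They obtain a fully polynomial scheme for a constant number of values, and they prove that constant-factor approximation is $\NP$-hard in general. For values in $\{1,\ldots,D\}$ rounded to powers of $1+\varepsilon$, their table has quasi-polynomial size. Goel, Guha, and Munagala \cite{GGM} reach the factor $1+\varepsilon$ in polynomial time, but they exceed the selection budget by a factor $O(\log\log D)$; see \cite{WGW} for an adaptive counterpart. Approximation schemes are known for maximizing the expected \emph{maximum} \cite{CHL,SS}, where a constant number of thresholds suffices. Our objective needs $\Theta(\log D)$ thresholds for constant $\varepsilon$, so we can afford only a constant number of bits per threshold, independently of~$k$.

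Several of our ingredients are known. The distribution of the optimum is also guessed in \cite{SS}. Our sketch is a variant of the one by Karnin, Lang, and Liberty \cite{KLL}, and our time grid comes from the adaptive bisection of Birman and Solomjak \cite{BS}. Our lower bounds for autonomous agents adapt the equal-mean gadgets of \cite{JKKMR} and the separated time scales of \cite{EL}. The lower bound for coordinated agents starts from the random debates of Condon, Feigenbaum, Lund, and Shor \cite{CFLS}. It uses repeated hashing in the spirit of interactive authentication \cite{GN}.

\section{Preliminaries}

We use $\Nset$ for the non-negative integers. The constants hidden in $O(\cdot)$ are absolute.

\paragraph{Markov Decision Processes (MDPs).}
An MDP $M=(S,\Act,P)$ has finitely many states and actions. Every state $s$ has a non-empty set $\En(s)$ of enabled actions. An action $\alpha\in\En(s)$ leads from $s$ to $s'$ with the rational probability $P(s,\alpha,s')$.

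\paragraph{Strategies and Strategy Profiles.}
In each step, every agent performs an enabled action, and the outcomes of these actions are drawn independently. A \emph{coordinated strategy} $\sigma$ chooses the actions of all agents, possibly at random, from their joint history. An \emph{autonomous profile} $\pi=(\sigma_1,\ldots,\sigma_k)$ consists of independent strategies, where $\sigma_i$ sees only the history of agent~$i$.

\paragraph{MSSP Problem.}
An instance $\inst$ consists of an MDP and, for every agent $i\in\{1,\ldots,k\}$, a target set $T_i\subseteq S$ and an initial state $\iota_i\notin T_i$. The length of its binary encoding is $\size$, so $k\le\size$. Let $\Hit_i$ be the time of the first visit of agent $i$ to $T_i$, and let $\MHit=\min_i\Hit_i$. We put
\[
  \ValA=\inf_\pi\Exp_\pi[\MHit],\qquad \ValC=\inf_\sigma\Exp_\sigma[\MHit].
\]
The ratio $\ValA/\ValC$ is the \emph{price of autonomy}. To \emph{approximate} a value $v$ within a factor $\varrho$ means to compute a number in $[v,\varrho v]$.

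\paragraph{Diameter.}
For a state $s$, let $e_i(s)$ be the least expected time in which a single agent can reach $T_i$ from $s$. These numbers, and one memoryless deterministic strategy attaining them for a given $i$, are computable in polynomial time \cite{Puterman}. The \emph{diameter} of the instance is
\[
  D=\min_{1\le i\le k}\ \max\{e_i(s)\mid s\text{ is reachable from }\iota_i\text{ without passing through }T_i\}.
\]
Note that $1\le\ValA\le D$, and that a bound on $D$ restricts only one of the agents. An instance is \emph{acyclic} if all agents have the same absorbing target state $\tau$ and the loop at $\tau$ is the only cycle of the MDP. In this case $D\le|S|$.

\section{The Complexity of Approximating MSSP}

In this section, we state our results. The proofs are in the Supplementary Material.

\paragraph{Autonomous MSSP Problem.}
Our algorithm can take advantage of any known lower bound $V$ on the optimum. One can always use $V=1$, or the least graph distance of an agent from its target.

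\begin{theorem}\label{thm-scheme}
Given an MSSP instance $\inst$ with finite diameter $D$, a rational $\varepsilon\in(0,\frac12]$, and an integer $V$ with $1\le V\le\ValA$, one can compute a profile $\pi$ satisfying $\Exp_\pi[\MHit]\le(1+\varepsilon)\ValA$ in deterministic time
\[
   (\size\cdot D)^{O(1)}\cdot\Big(\frac{D}{\varepsilon V}\Big)^{O(1/\sqrt{\varepsilon})}.
\]
The strategies of $\pi$ are deterministic, and their only memory is a step counter bounded by $O(D/\varepsilon)$.
\end{theorem}

In particular, there is a PTAS for acyclic instances. On the city grids used as benchmarks in \cite{JKKMR}, the diameter exceeds the graph distance by at most a constant factor. There, the running time is $\size^{O(1)}(1/\varepsilon)^{O(1/\sqrt{\varepsilon})}$.

Next we show that the exponent has the right order. The \emph{Gap Exponential Time Hypothesis (Gap-ETH)} \cite{Dinur,MR} asserts that there are $\gamma,\eta>0$ with the following property: no algorithm running in time $O(2^{\eta m})$ distinguishes satisfiable 3-CNF formulae with $m$ clauses from those where every assignment falsifies at least $\gamma m$ clauses.

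\begin{theorem}\label{thm-eth}
Assume Gap-ETH. There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, the value $\ValA$ cannot be approximated within $1+\varepsilon$ in time $O(\size^{c/\sqrt{\varepsilon}})$. This holds even for acyclic instances with two agents.
\end{theorem}

The diameter can be exponential in $\size$, and the dependence on it cannot be removed. For an unbounded number of agents, this follows from \cite{EL}. Two agents already suffice.

\begin{theorem}\label{thm-diam}
There is $c>0$ such that approximating $\ValA$ within $2^{\size^{c}}$ is $\NP$-hard for instances with two agents and finite diameter.
\end{theorem}

Our algorithm can also decide which agents to dispatch. This gives the following result for the selection problem of \cite{EL,GGM}, with no violation of the budget.

\begin{theorem}\label{thm-select}
Let $k$ independent random variables with values in $\{1,\ldots,D\}$ be given by their distributions, and let $1\le\kappa\le k$ and $\varepsilon\in(0,\frac12]$. A set of $\kappa$ variables whose expected minimum is within $1+\varepsilon$ of the least possible is computable in time polynomial in the input size times $(D/\varepsilon)^{O(1/\sqrt{\varepsilon})}$.
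\end{theorem}

\paragraph{Coordinated MSSP Problem.}
For a fixed number of agents and exact optimization, the coordinated problem is the easier of the two \cite{JKKMR}. For large teams and approximation, the order is reversed.

\begin{theorem}\label{thm-coord}
There is $c>0$ such that approximating $\ValC$ within $\size^{c}$ is $\PSPACE$-hard, even for acyclic instances.
\end{theorem}

The difficulty is that agents interact only through their arrival times, and an acyclic instance has room for only constantly many time scales that differ by polynomial factors. Our reduction makes the agents compress their long histories into constantly many bits. These bits reveal whether the histories agree, although the controller sees every random choice as it is made.

By Theorems~\ref{thm-scheme} and~\ref{thm-coord}, the price of autonomy of an acyclic instance is also $\PSPACE$-hard to approximate within a polynomial factor.

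\section{Approximately Minimizing $\Exp_\pi[\MHit]$}\label{sec-alg}

In this section, we describe the algorithm of Theorem~\ref{thm-scheme}. The lemmas are proven in Appendix~\ref{app-scheme}.

We fix an instance and a number $\delta\le\frac1{12}$ such that $1/\delta$ is an integer. The algorithm achieves the factor $1+O(\delta^2)$, so $\delta$ is eventually set to a small constant times $\sqrt{\varepsilon}$. We use the following parameters:
\begin{itemize}
\item $H$ is the least number of the form $2^\ell V$, $\ell\in\Nset$, such that $H\ge D/\delta^2$;
\item $L=\lceil\log_2(H/(\delta^2V))\rceil$, and $N$ is the least power of two such that $N\ge20L/\delta$;
\item $K=kN^2$, $n=KN$, $\theta=1+\delta/K$, and $u=\ln\theta$.
\end{itemize}
Here $H$ is the planning horizon and $L$ is the largest relevant hazard. Hazards are measured in multiples of the unit $u$, and the sketch has room for $n$ units. Observe that
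\begin{equation}\label{eq-par}
  \delta/2\le uK\le\delta,\qquad un\ge L,\qquad He^{-L}\le\delta^2V .
\end{equation}

\paragraph{Truncating the Horizon.}
The \emph{survival function} of agent $i$ is $x_i(t)=\Prob[\Hit_i>t]$, where $t\ge0$ is real. For a profile $\pi$, we put
\[
   F(\pi)=\Exp_\pi[\min(\MHit,H)]=\int_0^H\prod_{i=1}^k x_i(t)\,dt .
\]
By the next lemma, it suffices to minimize $F$.

\begin{lemma}\label{lem-trunc}
From the survival functions of a profile $\pi$ on $[0,H)$, one can compute a deterministic profile $\pi'$ with $\Exp_{\pi'}[\MHit]\le(1+\delta^2)F(\pi)$ whose strategies only count steps up to $H$. The time needed is polynomial in $\size$, $H$, and the encoding length of these functions.
\end{lemma}

\paragraph{Guessing the Total Hazard.}
The intervals $[0,V),[V,2V),[2V,4V),\ldots,[H/2,H)$ are called \emph{octaves}. There are at most $L$ of them. A \emph{grid} is a partition of $[0,H)$ into $d\le N$ \emph{cells} $C_j=[t_{j-1},t_j)$, where $0=t_0<\cdots<t_d=H$, obtained from the octaves by repeatedly bisecting intervals. The bisections form a binary forest with at most $N$ leaves, so there are $2^{O(N)}$ grids.

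A \emph{staircase} is a non-decreasing vector $y=(y_0,\ldots,y_d)\in\Nset^{d+1}$, and its \emph{mass} is $y_d$. For an integer $a\ge1$, an \emph{$a$-staircase} is a staircase with all entries in $\{0,a,2a,\ldots,Na\}$. For each $a$, there are at most $2^{2N+1}$ of them.

A \emph{guess} consists of a grid and a $K$-staircase $g$. Intuitively, $ug_j$ estimates the total hazard at time $t_j$. For a fixed guess and $t\in C_j$, we put
\[
  \bar g(t)=ug_{j-1},\qquad p(t)=e^{-\bar g(t)}=\theta^{-g_{j-1}},\qquad w_j=|C_j|\,\theta^{-g_{j-1}} .
\]
Furthermore, let $W=\sum_jw_j$ and $A=\int_0^Hp(t)(1+\bar g(t))\,dt$.

\paragraph{Representing Strategies by Patterns.}
A \emph{pattern} is a pair $(a,y)$, where $y$ is an $a$-staircase such that $y_d\le n$ and $a\le2+2y_d/N$. There are $k\cdot2^{O(N)}$ patterns. A pattern describes the hazard of one agent, with a precision proportional to the size of that hazard.

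For an agent $i$ and a pattern $(a,y)$, consider the linear program of Fig.~\ref{fig-lp}. The variable $q_{\ell,s,\alpha}$ is the probability that at time $\ell$ the agent has not visited $T_i$, is in $s$, and plays $\alpha$. Every strategy satisfies the first two constraints. Conversely, every solution of these constraints is realized by playing $\alpha$ in $s$ at time $\ell$ with probability proportional to $q_{\ell,s,\alpha}$. The function $r$ accounts for the hazard in excess of the pattern. It has one variable for each non-empty set $C_j\cap[\ell,\ell+1)$.

The pattern is \emph{feasible} for agent $i$ if the program has a solution, and the optimal value is then its \emph{gain}. Apart from an additive constant in the objective, all coefficients are rational. The pattern $(1,0)$ is always feasible.

\begin{figure}[t]
\[
\begin{array}{lll}
\textbf{maximize} & \displaystyle\sum_{j=1}^d\int_{C_j}p(t)\,\big(uy_{j-1}+r(t)\big)\,dt\\[3ex]
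\text{subject to} & \sum_\alpha q_{0,s,\alpha}=1\text{ if }s=\iota_i,\text{ and }0\text{ otherwise}, & s\notin T_i,\\[1ex]
 & \sum_\alpha q_{\ell,s,\alpha}=\sum_{s',\alpha}q_{\ell-1,s',\alpha}\,P(s',\alpha,s), & s\notin T_i,\ 1\le\ell<H,\\[1ex]
 & \sum_{s,\alpha}q_{\lfloor t\rfloor,s,\alpha}\le\theta^{-y_{j-1}}\,(1-r(t)), & t\in C_j,\ 1\le j\le d,\\[1ex]
 & 0\le r(t)\le1-\theta^{-(y_j+a-y_{j-1})}, & t\in C_j,\ 1\le j\le d.
\end{array}
\]
\caption{The linear program for agent $i$ and a pattern $(a,y)$. The variables $q_{\ell,s,\alpha}\ge0$ are indexed by $0\le\ell<H$, $s\notin T_i$, and $\alpha\in\En(s)$.}
\label{fig-lp}
\end{figure}

\paragraph{Evaluating Selections.}
A \emph{selection} assigns a feasible pattern $(a_i,y^i)$ to every agent so that the staircase $Y=\sum_iy^i$ has mass at most $n$. We use $G$ to denote the sum of the gains. The optimal solutions of the linear programs determine the \emph{profile of the selection}. Every selection satisfies
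\begin{equation}\label{eq-steps}
   \sum_{i=1}^ka_i\le2k+2n/N\le3K .
\end{equation}

Let $\psi(z)=e^z-1-z$. This function is convex and non-negative, and $\psi(z)\le z^2$ for all $z\le1$. For $c\in\{1,2,4\}$ and a staircase $Y$, we define the \emph{penalty}
\[
  \Psi_c(Y)=\sum_{j=1}^dw_j\Big(\psi\big(cu(g_{j-1}-Y_{j-1})\big)+\psi\big(cu(g_{j-1}-Y_j-3K)\big)\Big).
\]
The gain and the penalty always give an upper bound on $F$. For a suitable guess, this bound is nearly optimal even if $\Psi_1$ is replaced by $\Psi_4$. This slack absorbs the errors of the sketch.

\begin{lemma}\label{lem-sound}
For every guess and every selection, the profile $\pi$ of the selection satisfies $F(\pi)\le A-G+\Psi_1(Y)$.
\end{lemma}

\begin{lemma}\label{lem-complete}
Let $\pi^*$ be a profile with $U=\Exp_{\pi^*}[\MHit]<\infty$. There are a guess and a selection such that $W\le8U$ and $A-G+\Psi_4(Y)\le(1+O(\delta^2))U$.
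\end{lemma}

\paragraph{Sketching a Sum of Staircases.}
An \emph{item} is a staircase of mass one. There are $d+1$ items, and every staircase $y$ is a sum of $y_d$ items. The sketch approximates the sum of a sequence of at most $n$ items.

Let $R=3\log_2N$, so that $n=k2^R$. For $0\le\ell\le R$, let $m_\ell=k2^{\ell-\lfloor\ell/3\rfloor}$. A \emph{block of level $\ell$} is a staircase of mass $k2^\ell$ whose entries are multiples of $m_\ell$. A \emph{sketch} consists of
\begin{itemize}
\item the number of items inserted so far, written as $kb'+b$ with $0\le b<k$;
\item one item, called the \emph{sample}, if $b>0$;
\item one block of level $\ell$ for every $\ell$ such that $2^\ell$ occurs in the binary expansion of $b'$.
\end{itemize}
Its \emph{estimate} $Z$ is the sum of the blocks plus $b$ times the sample. A new item is inserted as follows.
\begin{enumerate}
\item The item becomes the sample with probability $1/(b+1)$, and $b$ is incremented. If now $b=k$, then $k$ times the sample becomes a block of level $0$, $b$ is reset to $0$, and $b'$ is incremented.
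\item While there are two blocks of the same level $\ell-1$, they are \emph{merged} into a block of level $\ell$. We add the two blocks and toss one fair coin. Depending on the outcome, either all entries are rounded up, or all entries are rounded down, to multiples of $m_\ell$.
\end{enumerate}
Rounding preserves monotonicity. It also preserves the mass, because $m_\ell$ divides $k2^\ell$.

The \emph{sketch MDP} of a guess has $k$ stages and starts with the empty sketch. In stage $i$, an action is a pattern $(a,y)$ feasible for agent $i$ such that $y_d$ more items fit into the capacity $n$. The action inserts the items of $y$ in a fixed order. Every run of this MDP produces a selection, with its $Y$ and $G$, and a final estimate $Z$. Note that a strategy may react to the outcomes of the earlier coin tosses.

\begin{lemma}\label{lem-sketch}
There are $k\cdot2^{O(N)}$ sketches. For every strategy in the sketch MDP, every $j\in\{0,\ldots,d\}$, and every $c\in[-4,4]$, we have that $\Exp[\psi(cu(Z_j-Y_j))]=O(\delta^2)$.
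\end{lemma}

\paragraph{\Sketchhit\ Algorithm.}
For every guess, \Sketchhit\ (Algorithm~\ref{alg}) minimizes $\Exp[-G+\Psi_2(Z)]$ in the sketch MDP. This can be done by backward induction, because $G$ is a sum over the stages and $Z$ depends only on the last state. One good run of the resulting strategy is then extracted by the method of conditional expectations.

\begin{lemma}\label{lem-plan}
For every guess, lines \ref{l-lp}--\ref{l-run} of Algorithm~\ref{alg} can be executed in time $(\size H)^{O(1)}2^{O(N)}$. The resulting selection satisfies
\[
   -G+\Psi_1(Y)\ \le\ -G^*+\Psi_4(Y^*)+O(\delta^2(W+1))
\]
for every selection with total gain $G^*$ and sum $Y^*$.
\end{lemma}

\begin{algorithm}[t]
\caption{The \Sketchhit\ Synthesis Algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} an MSSP instance, a precision $\delta$, a lower bound $V$
\State \textbf{Output:} a profile $\pi'$ with $\Exp_{\pi'}[\MHit]\le(1+O(\delta^2))\ValA$
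\ForAll{guesses}
  \State solve the program of Fig.~\ref{fig-lp} for all agents and patterns\label{l-lp}
  \State compute a strategy minimizing $\Exp[-G+\Psi_2(Z)]$ in the sketch MDP
  \State find a run of this strategy on which $-G+\Psi_1(Y)$ is at most its expectation\label{l-run}
  \State compute $F(\pi)$ for the profile $\pi$ of the selection made on this run
\EndFor
\State \Return the profile $\pi'$ obtained by Lemma~\ref{lem-trunc} from the $\pi$ with the least $F(\pi)$
\end{algorithmic}
\end{algorithm}

\section{Conclusions}

When the diameter is polynomially bounded, a nearly optimal profile for any number of autonomous agents is computable in polynomial time. Under Gap-ETH, the best possible degree of the polynomial is $\Theta(1/\sqrt{\varepsilon})$. On the same class of instances, the coordinated optimum is $\PSPACE$-hard to approximate even within a polynomial factor.

We have not implemented \Sketchhit, and the constant in its exponent is large. It remains to be seen whether the sketch MDP can guide a practical synthesis method. Another open question is which structural restrictions make the coordinated problem approximable.

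\newpage
\appendix
\begin{center}\huge\bf Supplementary Material\end{center}

\section{Proof of Theorem~\ref{thm-scheme}}\label{app-scheme}

We first prove the five lemmas of Section~\ref{sec-alg}. For every guess and every function $h:[0,H)\to\mathbb{R}$, the definition of $\psi$ gives the identity
\begin{equation}\label{eq-expand}
   e^{-h}=p\cdot\big(1+\bar g-h+\psi(\bar g-h)\big).
\end{equation}

\paragraph{Proof of Lemma~\ref{lem-trunc}.}
Fix the strategies of all agents except $i$. Then $F$ is the expected total cost of agent $i$ when it pays $\prod_{i'\ne i}x_{i'}(\ell)$ at each integer time $\ell<H$ before its arrival. Backward induction yields a deterministic strategy that minimizes this cost and depends only on the state and the time. We replace the strategies in this way for $i=1,\ldots,k$. This does not increase $F$.

After $H$ steps, the agent attaining the minimum in the definition of $D$ switches to its optimal single-agent strategy. The other agents use arbitrary memoryless deterministic strategies. If nobody has arrived by time $H$, the expected remaining time is at most $D$. Since $H\cdot\Prob[\MHit>H]\le F(\pi')$, we obtain
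\[
  \Exp_{\pi'}[\MHit]\le F(\pi')+D\cdot\Prob[\MHit>H]\le(1+D/H)F(\pi')\le(1+\delta^2)F(\pi).
\]

\paragraph{Proof of Lemma~\ref{lem-sound}.}
Let $x_i$ and $r_i$ come from the optimal solution of the program for $(a_i,y^i)$. For $t\in C_j$, we put $h_i(t)=uy^i_{j-1}+r_i(t)$, and we let $h=\sum_ih_i$.

Since $1-z\le e^{-z}$, the third constraint gives $x_i\le e^{-h_i}$. Hence, $F(\pi)\le\int_0^He^{-h}$. The fourth constraint gives $0\le r_i(t)\le u(y^i_j+a_i-y^i_{j-1})$. Using~\eqref{eq-steps}, we get
\[
   uY_{j-1}\le h(t)\le u(Y_j+3K)\qquad\text{for all }t\in C_j .
\]
On an interval, a non-negative convex function is bounded by the sum of its values at the endpoints. Therefore, $\int_0^Hp\,\psi(\bar g-h)\le\Psi_1(Y)$. As $\int_0^Hph=G$, the claim follows by integrating~\eqref{eq-expand}.

\paragraph{Proof of Lemma~\ref{lem-complete}.}
Let $x_i$ be the survival functions of $\pi^*$. Note that $U\ge V$.

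\smallskip\noindent\emph{Capping the hazards.}
The functions $\lambda_i=-\ln x_i$ take values in $[0,\infty]$, are non-decreasing, vanish at $0$, and change only at integers. If $\sum_i\lambda_i(H)\le L$, we put $h_i=\lambda_i$. Otherwise, let $t'$ be the first integer with $\sum_i\lambda_i(t')>L$. We put $h_i=\lambda_i$ on $[0,t')$. On $[t',H]$, we let $h_i$ be a constant between $\lambda_i(t'-1)$ and $\lambda_i(t')$, where these constants are chosen to sum up to $L$.

In both cases, $h_i$ is non-decreasing, $x_i\le e^{-h_i}$, and $h=\sum_ih_i$ is equal to $\min(L,\sum_i\lambda_i)$. By~\eqref{eq-par},
\begin{equation}\label{eq-cap}
   \int_0^He^{-h}\le F(\pi^*)+He^{-L}\le(1+\delta^2)U .
\end{equation}

\smallskip\noindent\emph{The grid.}
The \emph{increase} of an interval $[t,t'')$ is $h(t'')-h(t)$. Consider an octave $J$ with increase $v$, and let $\nu$ be the least power of two such that $\nu\ge(1+v)/\delta$. Starting with $J$, we bisect an interval of length $2^{-\ell}|J|$ and increase $\Delta$ if and only if $2^{-\ell}\Delta^2>\delta^2/\nu$.

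The intervals bisected at depth $\ell$ are disjoint, and each has increase larger than $\delta\sqrt{2^\ell/\nu}$. Since $v\le\delta\nu$, their number is at most $\min(2^\ell,\nu\sqrt{\nu/2^\ell})$. We use the first bound when $2^\ell<\nu$ and the second one otherwise. It follows that the process stops, and that $J$ is divided into at most
\[
   1+(\nu-1)+\frac{\nu}{1-2^{-1/2}}\ \le\ 5\nu\ \le\ \frac{10(1+v)}{\delta}
\]
cells. There are at most $L$ octaves, and their increases sum up to at most $L$. Hence, there are at most $20L/\delta\le N$ cells in total, and we have obtained a grid.

Let $\Delta_j$ be the increase of $C_j$. A cell $C_j\subseteq J$ was not bisected, so $|C_j|\Delta_j^2\le|J|\delta^2/\nu$. Thus,
\begin{equation}\label{eq-octave}
   \sum_{C_j\subseteq J}|C_j|\,\Delta_j^2\le5\delta^2|J| .
\end{equation}

\smallskip\noindent\emph{The guess.}
We put $g_j=K\lfloor h(t_j)/(uK)\rfloor$. By~\eqref{eq-par}, this is a $K$-staircase, and
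\begin{equation}\label{eq-g}
   0\le h(t_j)-ug_j\le\delta .
\end{equation}
Hence, $w_j\le2|C_j|e^{-h(\min J)}$ whenever $C_j\subseteq J$. Every octave except the first is at most twice as long as its predecessor, and $h\le h(\min J)$ on the predecessor of $J$. Together with~\eqref{eq-cap}, this yields
\[
   \sum_J|J|\,e^{-h(\min J)}\le V+2\int_0^He^{-h}\le4U .
\]
Using~\eqref{eq-octave}, we conclude that
\begin{equation}\label{eq-weights}
   W\le8U,\qquad\sum_jw_j\Delta_j^2\le40\,\delta^2U .
\end{equation}

\smallskip\noindent\emph{The selection.}
We put
\[
   a_i=\Big\lfloor\frac{h_i(H)}{uN}\Big\rfloor+1,\qquad y^i_j=a_i\Big\lfloor\frac{h_i(t_j)}{ua_i}\Big\rfloor .
\]
Then $y^i$ is an $a_i$-staircase, and $uy^i_j\le h_i(t_j)<u(y^i_j+a_i)$. In particular, $a_i-1<(y^i_d+a_i)/N$, which implies $a_i\le2+2y^i_d/N$. Furthermore, $Y_d\le L/u\le n$. Hence, all $(a_i,y^i)$ are patterns, \eqref{eq-steps} holds, and
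\begin{equation}\label{eq-Y}
   0\le h(t_j)-uY_j\le3uK\le3\delta .
\end{equation}

For $t\in C_j$, let $z_i(t)=h_i(t)-uy^i_{j-1}$ and $r_i(t)=1-e^{-z_i(t)}$. We have that $0\le z_i(t)\le u(y^i_j+a_i-y^i_{j-1})$ and $x_i(t)\le e^{-h_i(t)}=\theta^{-y^i_{j-1}}(1-r_i(t))$. So the strategy of agent $i$ in $\pi^*$, together with $r_i$, is a solution of the program of Fig.~\ref{fig-lp}. Thus, the patterns are feasible and form a selection.

\smallskip\noindent\emph{The gain.}
We have that $r_i\ge z_i-z_i^2/2$. By~\eqref{eq-Y}, $\sum_iz_i(t)^2\le(\sum_iz_i(t))^2\le(\Delta_j+3\delta)^2$ for $t\in C_j$. By~\eqref{eq-weights},
\[
   G\ \ge\ \int_0^Hph-\frac12\sum_jw_j(\Delta_j+3\delta)^2\ \ge\ \int_0^Hph-O(\delta^2U).
\]
Since $\psi\ge0$, identity~\eqref{eq-expand} gives $A-\int_0^Hph\le\int_0^He^{-h}$. Hence, $A-G\le(1+O(\delta^2))U$ by~\eqref{eq-cap}.

\smallskip\noindent\emph{The penalty.}
By~\eqref{eq-g} and~\eqref{eq-Y},
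\[
   -\delta\le u(g_{j-1}-Y_{j-1})\le3\delta,\qquad-\Delta_j-4\delta\le u(g_{j-1}-Y_j-3K)\le0 .
\]
So all arguments of $\psi$ in $\Psi_4(Y)$ are at most $12\delta\le1$, and the bound $\psi(z)\le z^2$ applies. By~\eqref{eq-weights},
\[
   \Psi_4(Y)\le16\sum_jw_j\big(9\delta^2+(\Delta_j+4\delta)^2\big)=O(\delta^2U).
\]
This completes the proof of Lemma~\ref{lem-complete}.

\paragraph{Proof of Lemma~\ref{lem-sketch}.}
A block of level $\ell$ is $m_\ell$ times a sum of $N_\ell=2^{\lfloor\ell/3\rfloor}$ items. As $N_\ell\le N$ and $d\le N$, the number of such blocks is $\binom{N_\ell+d}{N_\ell}\le(8N/N_\ell)^{N_\ell}$. Each value $N2^{-s}$, where $s\in\Nset$, occurs as $N_\ell$ for at most three levels. Hence, the binary logarithm of the number of choices for all blocks is at most
\[
   3\sum_{s\ge0}N2^{-s}(s+3)=24N .
\]
The counter and the sample contribute a factor $(n+1)(d+1)$. This proves the first claim.

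Now fix a strategy and an index $j$. The \emph{error} is $Z_j$ minus the sum of the $j$-th entries of the items inserted so far. It starts at $0$ and changes only in the following two kinds of steps.
\begin{itemize}
\item \emph{Sampling.} If $b=0$ before the step, the error does not change. Otherwise, let $\xi\in\{-1,0,1\}$ be the $j$-th entry of the new item minus that of the old sample. The error changes by $b\xi$ with probability $1/(b+1)$, and by $-\xi$ otherwise. The mean of the change is $0$, and its variance is $b\xi^2\le k$.
\item \emph{Merging into level $\ell$.} Since $m_\ell\in\{m_{\ell-1},2m_{\ell-1}\}$, the $j$-th entry of the sum either is a multiple of $m_\ell$ or lies halfway between two such multiples. So the error either stays the same or changes by $\pm m_\ell/2$ with equal probabilities. Note that $m_\ell/2\le k2^{2\ell/3}\le K$.
\end{itemize}
These statements hold conditionally on the entire past, including the choices of the strategy. Thus, the error is a martingale with boundedly many steps, each of absolute value at most $K$. On every run, there are at most $n$ sampling steps and at most $2^{R-\ell}$ merges into level $\ell$. Hence, on every run, the conditional variances sum up to at most
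\[
   nk+\sum_{\ell=1}^R2^{R-\ell}k^22^{4\ell/3}\ =\ k^2N^3\Big(1+\sum_{\ell=1}^R2^{\ell/3}\Big)\ \le\ 6K^2 .
\]

Let $X$ be one increment and $v$ its conditional variance. As $|cuX|\le4\delta\le1$, the conditional expectation of $e^{cuX}$ is at most $1+c^2u^2v\le e^{c^2u^2v}$. Therefore, the running product of the factors $e^{cuX-c^2u^2v}$ is a supermartingale, and
\[
   \Exp\big[e^{cu(Z_j-Y_j)}\big]\le e^{6c^2u^2K^2}\le e^{96\delta^2}.
\]
Since $\Exp[Z_j-Y_j]=0$, we obtain $\Exp[\psi(cu(Z_j-Y_j))]\le e^{96\delta^2}-1=O(\delta^2)$.

\paragraph{Proof of Lemma~\ref{lem-plan}.}
Convexity and non-negativity imply $\psi(z+z')\le\psi(2z)+\psi(2z')$. Applying this to every summand of the penalty, we get
\begin{align*}
  \Psi_1(Y)&\le\Psi_2(Z)+\sum_jw_j\big(\psi(2u(Z_{j-1}-Y_{j-1}))+\psi(2u(Z_j-Y_j))\big),\\
  \Psi_2(Z)&\le\Psi_4(Y)+\sum_jw_j\big(\psi(4u(Y_{j-1}-Z_{j-1}))+\psi(4u(Y_j-Z_j))\big).
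\end{align*}
The weights $w_j$ are fixed by the guess and do not depend on the run. By Lemma~\ref{lem-sketch}, both sums therefore have expectation $O(\delta^2W)$ under \emph{every} strategy.

Let $\Exp$ refer to a memoryless deterministic strategy minimizing the expected value of $-G+\Psi_2(Z)$. Let $\Exp^*$ refer to the strategy that ignores the sketch and plays the selection with $G^*$ and $Y^*$. Its actions are always enabled, because the sketch counts the items exactly. Then
\begin{align*}
  \Exp[-G+\Psi_1(Y)]&\le\Exp[-G+\Psi_2(Z)]+O(\delta^2W)\\
   &\le-G^*+\Exp^*[\Psi_2(Z)]+O(\delta^2W)\\
   &\le-G^*+\Psi_4(Y^*)+O(\delta^2W).
\end{align*}

The quantity $-G+\Psi_1(Y)$ is an affine function of $G$, of the entries $Y_j$, and of the powers $\theta^{-Y_j}$. Each of these is a sum or a product over the stages. For every state of the sketch MDP, backward induction gives the expected sum or product over the remaining stages. Hence, we can compute the conditional expectation of $-G+\Psi_1(Y)$ after any prefix of a run. We obtain the required run by always moving to a successor with the least conditional expectation.

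It remains to bound the time. There are $k^22^{O(N)}$ linear programs, each of size polynomial in $\size$, $H$, and $N$. The sketch MDP has $k^{O(1)}2^{O(N)}$ states and actions. Its transition probabilities are rational, and they are obtained by composing at most $n$ insertions. All expectations above are rational linear combinations of $1$ and $u$, whose coefficients have encoding length $(\size H)^{O(1)}2^{O(N)}$. We compare such numbers up to an additive error $\delta^2/k$. Over the $k$ stages of the induction and of the extraction, this costs an additional $O(\delta^2)$.

\paragraph{Completing the Proof.}
Let $\pi^*$ be any profile with a finite value $U$, and recall that $U\ge1$. Consider the guess provided by Lemma~\ref{lem-complete}. By Lemmas~\ref{lem-sound}, \ref{lem-plan}, and~\ref{lem-complete}, the profile $\pi$ computed for this guess satisfies
\[
   F(\pi)\le A-G^*+\Psi_4(Y^*)+O(\delta^2(W+1))\le(1+O(\delta^2))U .
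\]
The output of the algorithm does not depend on $\pi^*$. By taking the infimum over $\pi^*$ and applying Lemma~\ref{lem-trunc}, we get $\Exp_{\pi'}[\MHit]\le(1+O(\delta^2))\ValA$. This is at most $(1+\varepsilon)\ValA$ for a suitable $\delta=\Theta(\sqrt{\varepsilon})$.

There are $2^{O(N)}$ guesses, so the total time is $(\size H)^{O(1)}2^{O(N)}$. The theorem follows because $H=O(D/\varepsilon)$ and $N=O\big(\varepsilon^{-1/2}\log(D/(\varepsilon V))\big)$.\qed

\section{Proof of Theorem~\ref{thm-eth}}

The notation of this proof is local. Let $\gamma$ and $\eta$ be the constants of Gap-ETH. Let $\varepsilon\le\gamma/300$ and $r=\lfloor\sqrt{\gamma/(300\varepsilon)}\rfloor$. Consider a 3-CNF formula with $m$ clauses. We number its at most $3m$ occurrences of variables by $e=0,1,\ldots$, and we put
\[
  v_e=2^{-\lfloor e/r\rfloor},\qquad Q=\sum_ev_e,\qquad q_e=v_e/Q,\qquad\ell_e=v_e^{-2},\qquad s_e=3+4\sum_{e'<e}\ell_{e'} .
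\]
Note that $\sum_{e'\ge e}v_{e'}\le2rv_e$. In particular, $Q\le2r$.

We use two distributions with mean $2$. The distribution $\mu_0$ takes the values $0$ and $3$ with probabilities $\frac13$ and $\frac23$. The distribution $\mu_1$ takes the values $1$ and $4$ with probabilities $\frac23$ and $\frac13$. The expected minimum of two independent samples is $\frac{12}9$ if they come from the same distribution, and $\frac{10}9$ if they come from different ones.

The two agents move as follows.
\begin{itemize}
\item In the first step, agent~1 moves to a random variable and agent~2 to a random clause. The probability of a variable or a clause is the sum of $q_e$ over its occurrences.
\item In the second step, agent~1 chooses a value of its variable, and agent~2 chooses a satisfying assignment of its clause. Each agent then moves to an occurrence $e$ belonging to its variable or clause, with probability proportional to $q_e$. Its state records $e$ and the value $\beta$ that it has chosen for the variable of $e$.
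\item In the third step, agent~1 draws $X$ from $\mu_\beta$, and agent~2 draws $X$ from $\mu_{1-\beta}$. The agent enters a path that brings it to $\tau$ at time $s_e+\ell_eX$, which lies in $[s_e,s_{e+1}]$.
\end{itemize}
The instance is acyclic. Since $\ell_e\le2^{6m/r}$, it has size $(m2^{m/r})^{O(1)}$ and can be constructed within this time.

Every agent makes one decision, so every profile is a mixture of deterministic ones, and it suffices to consider those. Each agent reaches the occurrence $e$ with probability $q_e$. If the agents reach different occurrences and $e$ is the smaller one, then the conditional expectation of $\MHit$ is $s_e+2\ell_e$, regardless of their choices. If both reach $e$, it is $s_e+\frac{10}9\ell_e$ when they agree on the value of $e$, and $s_e+\frac{12}9\ell_e$ otherwise. As $q_e^2\ell_e=Q^{-2}$, we obtain
\[
   \Exp_\pi[\MHit]=B+\frac{2}{9Q^2}\cdot(\text{the number of occurrences on which the agents disagree}),
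\]
where $B$ does not depend on $\pi$ and is easy to compute. We always have $\MHit\le s_{e+1}$ for the smaller of the two occurrences $e$. Therefore,
\[
   B\ \le\ 3+\sum_e4\ell_e\Big(\sum_{e'\ge e}q_{e'}\Big)^2\ \le\ 3+\frac{48mr^2}{Q^2}\ \le\ \frac{60mr^2}{Q^2}.
\]

If the formula is satisfiable, then $\ValA=B$. Suppose that every assignment falsifies at least $\gamma m$ clauses. Every clause falsified by the choices of agent~1 contains a disagreement, and hence
\[
   \ValA\ \ge\ B+\frac{2\gamma m}{9Q^2}\ \ge\ \Big(1+\frac{\gamma}{270r^2}\Big)B\ >\ (1+\varepsilon)B .
\]
An approximation in time $O(\size^{c/\sqrt{\varepsilon}})$ would thus distinguish the two cases in time $2^{O(m/r+cm/\sqrt{\gamma})}$, up to a polynomial factor. For sufficiently small $c$ and $\varepsilon$, this is $O(2^{\eta m})$, which contradicts Gap-ETH.\qed

\section{Proof of Theorem~\ref{thm-diam}}

Consider a 3-CNF formula with $m$ clauses and $n\le3m$ variables. We number the literals by $1,\ldots,2n$, and we put $\varrho=8nm2^m$.

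In the first step, agent~1 moves to a uniformly random variable and agent~2 to a uniformly random clause. In the second step, agent~1 chooses a literal of its variable (declaring it false), and agent~2 chooses a literal of its clause (declaring it true). In the third step, an agent that has chosen the literal $j$ enters a waiting state with probability $\varrho^{-j}$, and it enters the target otherwise. The waiting state is left for the target with probability $\varrho^{-2j-1}$ in each step. The instance has finite diameter and size polynomial in $m$.

If the chosen literals are $j<j'$, the conditional expectation of $\MHit$ is at most $3+\varrho^{-j-j'}\varrho^{2j+1}\le4$. If both agents choose $j$, it is at least $\varrho^{-2j}\varrho^{2j+1}/2=\varrho/2$.

For a satisfiable formula, both agents can follow one satisfying assignment. Then they never choose the same literal, and $\ValA\le4$. For an unsatisfiable formula, every deterministic profile chooses the same literal with probability at least $1/(nm)$, because agent~1 declares all literals of some clause false. Every profile is a mixture of deterministic ones, so $\ValA\ge\varrho/(2nm)=4\cdot2^m$.\qed

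\section{Proof of Theorem~\ref{thm-select}}

We model each variable by an agent without choices whose arrival time has the given distribution. We run \Sketchhit\ with $V=1$ and with the bound $D$ in place of the diameter. Since $H\ge D$, the truncation has no effect on a non-empty team, and Lemma~\ref{lem-trunc} is not needed.

Every agent gets one more action in the sketch MDP, which is to \emph{stay at home}. This action has the pattern $(1,0)$, the survival function $x_i=1$, the function $r_i=0$, and gain $0$. The states additionally count the agents that have used another action, and at most $\kappa$ such agents are allowed.

The proofs of Lemmas~\ref{lem-sound}, \ref{lem-sketch}, and~\ref{lem-plan} are unchanged. In the proof of Lemma~\ref{lem-complete}, we start from an optimal set of $\kappa$ variables and put $x_i=1$ for the agents outside this set. For these agents, the construction gives exactly the pattern $(1,0)$ and $r_i=0$, so they can stay at home. The algorithm thus finds a set of at most $\kappa$ variables with the required expected minimum. Adding further variables does not increase the minimum.\qed

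\section{Proof of Theorem~\ref{thm-coord}}

The notation of this proof is local. By \cite{CFLS}, every language in $\PSPACE$ has a debate of polynomial length between a prover and an opponent who plays uniformly random bits. The debate is checked by a polynomial-time verifier that tosses logarithmically many coins and reads constantly many bits. For inputs in the language, the prover can make the verifier accept with probability one. For the other inputs, the verifier rejects with at least a constant probability, whatever the prover does.

For each outcome of the verifier's coins, we write its test as a constant number of clauses. This gives a constant $\gamma\in(0,1)$ for which the following problem is $\PSPACE$-hard. We are given a CNF formula with $m$ clauses over variables $x_1,\ldots,x_n$, which are set in this order. Each variable is either \emph{random}, and set by a fair coin, or \emph{existential}, and set by a player who knows the earlier values. The task is to distinguish two cases:
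\begin{itemize}
\item[(Y)] the player can satisfy all clauses with probability one;
\item[(N)] for every strategy of the player, the expected fraction of false clauses is at least $\gamma$.
\end{itemize}
We construct an instance with one \emph{leader} and with one \emph{follower} for each clause. Apart from $\tau$, the agents move in disjoint parts of the MDP. All their states record the time, so the instance is acyclic.

\paragraph{The First Phase.}
Fix an integer constant $\kappa\ge3$ with $2^\kappa\ge32/\gamma$. Let $b\ge\kappa$ be the least integer such that $2^b\ge16n/\gamma$, and let $n'=n+b-\kappa$. We add random variables $x_{n+1},\ldots,x_{n'}$ that occur in no clause. We put $b_s=b$ for $0\le s\le n$, and $b_s=b+n-s$ for $n<s\le n'$. Let $\mathbb{F}_s$ denote the field with $2^{b_s}$ elements.

The first phase has $n'$ rounds. After round $s$, every agent holds a \emph{tag} in $\mathbb{F}_s^2$. All agents start with the same tag in $\mathbb{F}_0^2$. Since $2b_{s-1}+1\le2b_s+3\le3b_s$, we can assign pairwise distinct polynomials $f^s_{v,\beta}$ of degree at most two over $\mathbb{F}_s$ to the pairs $(v,\beta)\in\mathbb{F}_{s-1}^2\times\{0,1\}$. To do so, we read the bits of the pair, padded with zeros, as three coefficients. Round $s$ takes two steps.
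\begin{enumerate}
\item The leader, holding a tag $v$, obtains the value $\beta$ of $x_s$. The value is chosen by an action if $x_s$ is existential, and by a fair coin otherwise. In the same transition, an element $z\in\mathbb{F}_s$ is drawn uniformly and independently. The leader's new state records $\beta$ and the new tag $(z,f^s_{v,\beta}(z))$. The followers wait.
\item The leader waits. Each follower, holding a tag $v'$, chooses an action $(\beta',z')\in\{0,1\}\times\mathbb{F}_s$ and gets the tag $(z',f^s_{v',\beta'}(z'))$. If setting $x_s=\beta'$ satisfies its clause, the follower becomes \emph{marked} forever.
\end{enumerate}
The phase ends at time $T=2n'$. There are $K=4^\kappa$ possible final tags, and we number them by $1,\ldots,K$. Note that $K$ is a constant. Let $j$ be the final tag of the leader. For every $\ell\in\{1,\ldots,K\}$, let $\varphi_\ell$ be the number of marked followers with the final tag $\ell$, divided by $m$.

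In case (Y), the controller plays the player's strategy for the leader and lets every follower copy $(\beta,z)$. Then $\varphi_j=1$ with probability one.

We claim that in case (N), every coordinated strategy satisfies
\begin{equation}\label{eq-gap}
   \Exp[1-\varphi_j]\ge\gamma/2 .
\end{equation}
We say that a follower has a \emph{collision} in round $s$ if there is $\beta'\in\{0,1\}$ such that $(v',\beta')\ne(v,\beta)$ and $f^s_{v',\beta'}(z)=f^s_{v,\beta}(z)$. The element $z$ is independent of $(v,v',\beta)$, and two distinct polynomials of degree at most two agree in at most two points. So a collision in round $s$ has probability at most $4/2^{b_s}$. The probability that a given follower ever has a collision is thus at most $4n/2^b+8/2^\kappa\le\gamma/2$.

Consider a follower without collisions whose tag agrees with the leader's after round $s$. Then $z'=z$, and hence $(v',\beta')=(v,\beta)$. By backward induction, a follower without collisions that ends with the tag $j$ has copied all values of the leader. If it is also marked, then these values satisfy its clause.

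Once we fix the elements $z$ and the random choices of the controller, the leader's decisions form a strategy of the player. Hence, the expected fraction of clauses satisfied by the leader's values is at most $1-\gamma$. It follows that $\Exp[\varphi_j]\le1-\gamma+\gamma/2$, which is~\eqref{eq-gap}.

\paragraph{The Second Phase.}
Let $\lambda=\lceil\log_2(nm)\rceil$ and $\varrho=(1+1/m)^{m\lambda}$. Then $nm\le\varrho\le(2nm)^2$, and $\varrho^{1/m}$ is rational. Starting with time $T+1$, we form $K$ consecutive \emph{windows}, where window $\ell$ consists of $W_\ell=\lceil T\varrho^{2\ell-1}\rceil$ time points.

There are no further choices. Every agent follows a path, from which it may jump to $\tau$ at the first time point of a window. It surely enters $\tau$ right after the last window. Writing $[\cdot]$ for the indicator of a condition, we prescribe the probability of being outside $\tau$ during window $\ell$ as
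\[
\begin{array}{ll}
  \varrho^{-(\ell-[\ell=j])} & \text{for the leader with the tag }j,\\[.5ex]
  \varrho^{-(\ell-1+[\ell=j'])/m} & \text{for a marked follower with the tag }j',\\[.5ex]
  \varrho^{-(\ell-1)/m} & \text{for an unmarked follower.}
\end{array}
\]
These sequences are rational, at most one, and non-increasing in $\ell$, so suitable jump probabilities realize them. As $K$ is a constant and $2^b=O(n)$, the whole instance is constructible in time polynomial in $nm$.

Given the states at time $T$, the agents are independent. The probability that nobody has arrived during window $\ell$ is $\varrho^{-(2\ell-1)}\varrho^{[\ell=j]-\varphi_\ell}$. Hence, the conditional expectation of $\MHit$ is
\[
   T+1+\sum_{\ell=1}^KW_\ell\,\varrho^{-(2\ell-1)}\,\varrho^{[\ell=j]-\varphi_\ell},\qquad\text{where }\ T\le W_\ell\,\varrho^{-(2\ell-1)}\le2T .
\]

In case (Y), the strategy described above achieves $\varphi_\ell=[\ell=j]$ for all $\ell$, and so $\ValC\le2T(K+1)$. In case (N), we keep only the summand $\ell=j$. By Jensen's inequality and~\eqref{eq-gap}, every coordinated strategy $\sigma$ satisfies
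\[
   \Exp_\sigma[\MHit]\ \ge\ T\cdot\Exp\big[\varrho^{1-\varphi_j}\big]\ \ge\ T\varrho^{\gamma/2}\ \ge\ T(nm)^{\gamma/2}.
\]
The ratio of the two bounds is $(nm)^{\gamma/2}/(2K+2)$. Since $\size$ is polynomial in $nm$, this ratio exceeds $\size^{c}$ for a suitable constant $c>0$ and all sufficiently large formulae.\qed

\end{document}
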